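\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Solve}{\mathrm{Solve}}

\begin{document}
\title{Gradient-Free Minimization with Noise Proportional to the Distance to the Solution Takes $\Theta(d^2\log^3(1/\varepsilon))$ Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Noise Proportional to the Distance to the Solution}
\institute{}
\maketitle

\begin{abstract}
Bazarova, Beznosikov and Gasnikov minimize a quadratic function on $\R^d$ from values with noise $\xi\|x-x^*\|$, where $\xi$ has a bounded second moment and does not depend on the query point. The known guarantees for this oracle are polynomial in $1/\varepsilon$. We ask how fast the problem can be solved if the size of the noise is used as information about $x^*$. The first part of the paper gives a method that converges linearly for every non-constant i.i.d.\ noise, even in the presence of a deterministic error. It also gives a method that needs $\mathcal O(d^2\log^3(1/\varepsilon))$ calls for all admissible stochastic noises at once, whatever the condition number. The second part proves a matching lower bound, by means of Hardy's inequality. Hence no linear rate holds uniformly over the noise, and the optimal error after $N$ calls is $\exp(-\Theta((N/d^2)^{1/3}))$.
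\end{abstract}

\section{Introduction}

Gradient-free methods normally remove stochastic noise by averaging, so their error decreases only polynomially. One can hope for more when the noise vanishes at the solution. Bazarova, Beznosikov and Gasnikov \cite{BBG} proposed an oracle of this kind:
\begin{equation}\label{oracle}
f(x,\xi)=\frac12(x-x^*)^TA(x-x^*)+(\xi+\delta(x))\|x-x^*\|,\qquad x\in\R^d .
\end{equation}
Here $A\succeq\mu I$ is symmetric, the norm is Euclidean, and $\delta$ is a deterministic function with $|\delta|\le\Delta$. The random factor $\xi$ does not depend on $x$, has mean zero, and satisfies $\EE\xi^2\le\sigma^2$.

At distance $r$ from $x^*$ the objective is of order $r^2$ and the noise is of order $r$, so near the solution the noise dominates. For $\delta\equiv0$, the method of \cite{BBG} converges linearly to a neighborhood of $x^*$. Beyond that, its mean squared error after $N$ calls is $\tilde{\mathcal O}(d^2\sigma^2/(\mu^2N))$ \cite[Corollary 3]{BBG}. But the noise in \eqref{oracle} is itself a measurement of $\|x-x^*\|$. This suggests our question: \emph{can one converge linearly all the way to $x^*$ under these assumptions, and if not, what is the optimal rate?}

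We use the following model. The matrix $A$ and the point $x^*$ are unknown, and $\|x^*\|\le R$. The numbers $\mu,\sigma,R$ are known. Methods may be adaptive and randomized. The $j$th call, made at any point $x\in\R^d$, returns $f(x,\xi_j)$, and
\begin{equation}\label{noise}
\begin{gathered}
\text{the sequence $\xi_1,\xi_2,\dots$ is drawn before the run, independently of}\\
\text{the random choices of the method, and $\EE\xi_j^2\le\sigma^2$ for all $j$.}
\end{gathered}
\end{equation}
This includes the independent centered noise of \cite{BBG}. A point $x$ is an \emph{$\varepsilon$-solution} if $\|x-x^*\|\le\varepsilon$. We put
\[
\Lambda=\ln\frac{\sigma}{\mu\varepsilon}.
\]
The coordinate vectors are $v_1,\dots,v_d$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\textbf{In the first part} of the paper (Sections \ref{regular} and \ref{arbitrary}) we construct methods. They subtract two answers obtained at the same point, which cancels everything except the stochastic noise, and minimize what is left.

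\textbf{In the second part} (Section \ref{bad}) we construct a noise whose size is hard to measure, and show that no method can beat ours by more than a constant factor.

\subsection{Our contribution and related works}

We begin with the background of \textbf{the first part}. Linear convergence of evolution strategies is known when the noise is proportional to the objective or vanishes faster \cite{JAH,Cauwet}. In those models the ratio of signal to noise does not tend to zero at the solution. Noise whose size is at most proportional to the distance was studied for linear bandits by Lumbreras and Tomamichel \cite{LT} and for convex bandits by Zhan, Xin, Jin and Zhang \cite{ZXJZ}. Both papers obtain polylogarithmic regret.

The work \cite{ZXJZ} is the closest to ours. It also treats non-degenerate i.i.d.\ subgaussian noise multiplied by a function of $x$, and observes that this function can take the place of the objective (Corollary 3.3 and Remark 3.1 there). So the idea of minimizing the noise level is not new. It is also the basis of variance minimization in quantum Monte Carlo \cite{UWW}. The rates in \cite{ZXJZ} are polynomial: the distance to $x^*$ is $\tilde{\mathcal O}(N^{-1/2})$ under quadratic growth. For functions that grow like a norm the rate is arbitrarily close to $N^{-1}$, with a factor exponential in $d$ (Theorem 3.5 there).

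In Section \ref{regular} we obtain a linear rate for every non-constant i.i.d.\ noise, with no moment assumption and with any $\delta$. The method adapts its sampling radius. Potentials that combine the distance and the radius are familiar from the analysis of evolution strategies \cite{AAG}, and we use one as well. In Section \ref{arbitrary} we take $\delta\equiv0$ and handle all noises \eqref{noise} by a single method. It borrows two devices: distant queries to a quadratic function \cite[Section 3]{Shamir}, and a mean of medians \cite{ZHYW}.

\textbf{The second part} needs a lower bound for adaptive queries with vanishing noise. As pointed out in \cite{LT}, the usual arguments fail here, because nearby solutions need not produce similar answers. We follow the Fisher information of the posterior distribution, as in the van Trees inequality \cite{GL}. A query close to $x^*$ is very informative, but Hardy's inequality limits how close a method can get with the information it already has.

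Together the two parts answer the question. For $\delta\equiv0$, $R\ge\sigma/\mu$ and $\Lambda\ge C$, the number of calls needed to find an $\varepsilon$-solution with probability $2/3$ is
\[
\Theta\left(d^2\ln^3\frac{\sigma}{\mu\varepsilon}\right).
\]
The constants are absolute, so neither $R$ nor the largest eigenvalue of $A$ matters. The lower bound already holds for a known, bounded, symmetric i.i.d.\ noise. For Gaussian noise the answer is $\Theta(d^2\ln\frac{\sigma}{\mu\varepsilon})$ instead.

\section{``Regular'' noise}\label{regular}

In this section $\delta$ is arbitrary and the bound on $\EE\xi_j^2$ is not used.

\subsection{Method intuition}

A pair of consecutive calls at the same point gives
\[
D(x)=|f(x,\xi_j)-f(x,\xi_{j+1})|=\zeta\,\|x-x^*\|,\qquad \zeta=|\xi_j-\xi_{j+1}| .
\]
We call $\zeta$ the \emph{gap} of the pair. To compare the distances from two points to $x^*$, we evaluate $D$ at both of them in random order, so that the two gaps $\zeta,\zeta'$ favor neither point. Fix $\theta\in(0,1]$ and define, for $a,a'\ge0$,
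\[
T(a,a')=\frac{a^\theta-a'^\theta}{a^\theta+a'^\theta},\qquad
\lambda(a,a')=\frac{4a^\theta a'^\theta}{(a^\theta+a'^\theta)^2},
\]
with $T(0,0)=\lambda(0,0)=0$. The value $T\in[-1,1]$ is a soft comparison. The value $\lambda(\zeta,\zeta')\in[0,1]$ is of order one when $|\ln(\zeta/\zeta')|\le1/\theta$, and we think of the noise as ``regular'' if this happens often. For points at distances $r,r'$ from $x^*$, the mean result of the comparison is
\[
\Psi(r,r')=\tfrac12\big(T(r\zeta,r'\zeta')+T(r\zeta',r'\zeta)\big).
\]
This function is antisymmetric, and it is unchanged when $r$ and $r'$ are multiplied by the same positive number.

\begin{lemma}\label{cmp}
Let $\lambda=\lambda(\zeta,\zeta')$, $r\ge r'\ge0$ and $r>0$. Then
\[
\lambda\theta\,\frac{r-r'}{r+r'}\le\Psi(r,r'),\qquad\text{and}\qquad
\Psi(r,r')\le\lambda\theta\,\frac{r}{4r'}\quad\text{if }r'>0 .
\]
\end{lemma}

\begin{proof}
If $r'=0$, then $\Psi\ge0$, and $\Psi=1$ when $\lambda>0$. If $r'>0$ and $\lambda=0$, then $\Psi=0$. In the remaining case put $X=r^\theta$, $Y=r'^\theta$ and $\ell=\ln(r/r')$. Adding the two fractions gives
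\[
\Psi(r,r')=\frac{\lambda(X^2-Y^2)}{\lambda(X-Y)^2+4XY}.
\]
The denominator lies between $4XY$ and $(X+Y)^2$. Therefore
$\lambda\tanh(\theta\ell/2)\le\Psi\le\frac\lambda2\sinh(\theta\ell)$.
By concavity, $\tanh(\theta\ell/2)\ge\theta\tanh(\ell/2)=\theta\frac{r-r'}{r+r'}$. By convexity, $\sinh(\theta\ell)\le\theta\sinh\ell\le\frac{\theta r}{2r'}$. \qed
\end{proof}

A comparison of $x+\tau e$ with $x-\tau e$ shows where to move, but only if $\tau$ is comparable to $\|x-x^*\|$. For this reason half of the iterations of {\tt NoiseGD} correct $\tau$.

\begin{algorithm}[H]
\caption{{\tt NoiseGD}}\label{alg1}
\begin{algorithmic}
\State {\bf Input:} Point $x_0$, radius $\tau_0>0$, parameters $\theta,p\in(0,1]$, number of iterations $K$.
\State Let $\gamma:=\theta p/(280d)$ and $\beta:=\gamma/(10d)$.
\For{$k=0,\dots,K-1$}
\If{a fair coin shows heads}
\State Draw $e$ uniformly from the unit sphere.
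\State $g:=T\big(D(x_k+\tau_ke),\,D(x_k-\tau_ke)\big)$, with the two $D$'s in random order.
\State $x_{k+1}:=x_k-\gamma\tau_k g e$, \quad $\tau_{k+1}:=\tau_k$.
\Else
\State $g:=T\big(D(x_k+\tau_kv_1),\,2D(x_k)\big)$, with the two $D$'s in random order.
\State $x_{k+1}:=x_k$, \quad $\tau_{k+1}:=\tau_k\exp(-\beta g)$.
\EndIf
\EndFor
\State {\bf Output:} $x_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical convergence in $\R^d$}

Every iteration uses two pairs of calls. Let $\lambda_k$ be the value of $\lambda$ on the two gaps of iteration $k$. It depends only on the noise sequence. Our potential is
\[
W_k=\tau_k+\frac{\|x_k-x^*\|^2}{\tau_k}\ \ge\ 2\|x_k-x^*\| .
\]

\begin{theorem}\label{th1}
For every fixed noise sequence, {\tt NoiseGD} satisfies
\begin{equation}\label{product}
\EE\|x_K-x^*\|\le\frac{W_0}2\prod_{k=0}^{K-1}\left(1+\gamma^2-\frac{2\gamma^2\lambda_k}{p}\right).
\end{equation}
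In particular, if $\frac1K\sum_k\lambda_k\ge p$, then $\EE\|x_K-x^*\|\le\frac12W_0\exp(-\gamma^2K)$.
\end{theorem}

\begin{proof}
Condition on $x_k$ and $\tau_k$. Put $z=(x_k-x^*)/\tau_k$, $\rho=\|z\|$ and $\lambda=\lambda_k$, so that $W_k=\tau_k(1+\rho^2)$.

Suppose the coin shows heads. Then $\EE[g\mid e]=\Psi(r,r')$ with $r=\|z+e\|$ and $r'=\|z-e\|$. We have $r^2-r'^2=4\langle z,e\rangle$ and $(r+r')^2\le4(1+\rho^2)$. Lemma \ref{cmp} and antisymmetry give
\[
\EE[g\langle z,e\rangle]\ge\frac{\lambda\theta\,\EE\langle z,e\rangle^2}{1+\rho^2}=\frac{\lambda\theta\rho^2}{d(1+\rho^2)} .
\]
Since $W_{k+1}/\tau_k=1+\rho^2-2\gamma g\langle z,e\rangle+\gamma^2g^2$ and $\gamma=10d\beta$, we get
\[
\frac{\EE[W_{k+1}\mid\text{heads}]}{W_k}\le1+\gamma^2-\beta\lambda\theta\,\frac{20\rho^2}{(1+\rho^2)^2}.
\]

Suppose the coin shows tails. Then $g$ has mean $m=\Psi(r,r')$, where now $r=\|z+v_1\|$ and $r'=2\rho$. Also $W_{k+1}/\tau_k=\exp(-\beta g)+\rho^2\exp(\beta g)$. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ gives
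\[
\frac{\EE[W_{k+1}\mid\text{tails}]}{W_k}\le1+\beta^2-\beta m\,\frac{1-\rho^2}{1+\rho^2}.
\]

We average the two bounds and use $\beta\le\gamma$:
\[
\frac{\EE W_{k+1}}{W_k}\le1+\gamma^2-\frac\beta2(Q_1+Q_2),\quad
Q_1=\frac{20\lambda\theta\rho^2}{(1+\rho^2)^2},\quad Q_2=m\,\frac{1-\rho^2}{1+\rho^2}.
\]
We claim that $Q_1+Q_2\ge\lambda\theta/7$. Note that $Q_1\ge0$ always, that $Q_1\ge0.7\lambda\theta$ for $1/5\le\rho\le3$, and that $|1-\rho|\le r\le1+\rho$. Apply Lemma \ref{cmp} in four cases.
\begin{itemize}
\item If $\rho\le1/5$, then $r\ge2r'$. So $m\ge\lambda\theta/3$ and $Q_2\ge\frac4{13}\lambda\theta$.
\item If $1/5<\rho<1$, then $m\ge-\lambda\theta\frac{r'}{4r}\ge-\frac{\lambda\theta\rho}{2(1-\rho)}$. So $Q_2\ge-\frac{\lambda\theta\rho(1+\rho)}{2(1+\rho^2)}\ge-\frac{\lambda\theta}2$.
\item If $1\le\rho\le3$, then $r\le r'$. So $m\le0$ and $Q_2\ge0$.
\item If $\rho>3$, then $r\le\frac23r'$. So $m\le-\lambda\theta/5$ and $Q_2\ge\frac4{25}\lambda\theta$.
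\end{itemize}
This proves the claim. Since $\beta\theta/14=2\gamma^2/p$, induction on $k$ gives \eqref{product}. The last statement follows from $1+u\le\exp(u)$. \qed
\end{proof}

\begin{corollary}\label{linear}
Let the $\xi_j$ be i.i.d.\ and not almost surely constant, and let $\theta=1$. Then $\EE\lambda_0>0$. For any $0<p\le\EE\lambda_0$, {\tt NoiseGD} with $x_0=0$ and $\tau_0=R$ satisfies
\[
\EE\|x_K-x^*\|\le R\exp\left(-\frac{p^2K}{(280d)^2}\right).
\]
For another start the same holds with $W_0/2$ in place of $R$. For Gaussian noise of any positive variance one can take $p=0.7$.
\end{corollary}

\begin{proof}
Two independent gaps are both positive with positive probability, so $\EE\lambda_0>0$. The factors in \eqref{product} are independent and positive, and each has mean at most $1-\gamma^2$. Also $W_0\le2R$. For Gaussian noise, $\zeta/\zeta'$ is the modulus of a Cauchy variable, so
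\[
\EE\lambda_0=\frac2\pi\int_0^\infty\frac{4u\,du}{(1+u)^2(1+u^2)}=2-\frac4\pi>0.7 . 
\]
\qed
\end{proof}

\textbf{Remark 1.} The law of the noise need not be known. Two evaluations of $D(2Rv_1)$ reveal one independent copy of $\lambda_0$. Let $n$ be the number of copies needed for their sum to reach $1$. It is almost surely finite, and its law depends only on the noise. By Markov's inequality, $p=1/(10n)$ is at most $\EE\lambda_0$ with probability at least $0.9$.

\textbf{Remark 2.} Any non-constant i.i.d.\ noise removes an error floor that is present without it. Indeed, let $\xi\equiv0$, $R\ge\Delta/\mu$, $y_\pm=\pm(\Delta/\mu)v_1$ and $r_\pm=\|x-y_\pm\|$. The function $\frac\mu2r_+r_-$ has the form \eqref{oracle} for both choices $x^*=y_\pm$, with $A=\mu I$ and $\delta_\pm=\frac\mu2(r_\mp-r_\pm)\in[-\Delta,\Delta]$. So without stochastic noise no method can guarantee an error below $\Delta/\mu$.

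\section{Arbitrary noise}\label{arbitrary}

From now on $\delta\equiv0$. For a general noise \eqref{noise} there are two possibilities. If most gaps exceed a threshold $\eta$ of order $\mu\varepsilon$, then most of their logarithms lie in an interval of length $\mathcal O(\Lambda)$, and {\tt NoiseGD} works with $\theta$ of order $1/\Lambda$. If many gaps are below $\eta$, then finite differences with a large step $t$ are often almost exact.

To use the second possibility, put $b=Ax^*$. In the next two formulas each value of $f$ is a separate call. Let
\[
\hat A_{ij}=\frac{f(tv_i+tv_j)-f(tv_i)-f(tv_j)+f(0)}{t^2}.
\]
A \emph{probe} of coordinate $i$ is the quotient
\[
\frac{f(-tv_i)-f(tv_i)}{2t},
\]
computed from a pair of consecutive calls made in random order. Without noise these quantities equal $A_{ij}$ and $b_i$. Let $\Solve(\hat b)$ be the minimizer of $\|\hat Ax-\hat b\|$ over $\|x\|\le R$ that has the least norm.

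The noise may change its behavior over time. Algorithm \ref{alg2} therefore pursues both possibilities on randomly interleaved calls and chooses between them at the end.

\begin{algorithm}[H]
\caption{{\tt Safe NoiseGD}}\label{alg2}
\begin{algorithmic}
\State {\bf Input:} Accuracy $\varepsilon$ and parameters $\mu,\sigma,R$ with $\Lambda\ge1$.
\State Let $\bar\sigma:=10\sigma$, \ $\eta:=\mu\varepsilon/20$, \ $\theta:=1/\ln(8\bar\sigma/\eta)$, \ $p:=1/6$, \ $\gamma:=\theta p/(280d)$,
\State $K:=\lceil2(\Lambda+6)/\gamma^2\rceil$, \ $N:=6d^2+4K$, \ $t:=50dR\bar\sigma\sqrt N/\eta$,
\State and let $n$ be the least odd integer with $n\ge2+256/\theta$.
\State {\bf Stage 1} ($4d^2$ calls). Compute $\hat A$.
\State {\bf Stage 2} ($2d^2$ calls). Let $\hat b_i$ be the mean of $d$ probes of coordinate $i$. Put $x_0:=\Solve(\hat b)$ and $\tau_0:=3\bar\sigma/\mu$.
\State {\bf Stage 3} ($K$ rounds, each with two pairs of calls). Form a list of tasks: $d$ groups of $n$ probes for each coordinate, and $640$ evaluations of $D(3Rv_1)$. Assign the tasks to distinct rounds uniformly at random.
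\For{each round}
\If{the round has a task}
\State Perform it on one of the two pairs, chosen by a fair coin. Discard the other pair.
\Else
\State Perform the next iteration of {\tt NoiseGD} with the input $x_0,\tau_0,\theta,p$.
\EndIf
\EndFor
\State Let $\tilde b_i$ be the mean of the $d$ group medians of coordinate $i$, and $\tilde x:=\Solve(\tilde b)$.
\State Let $\hat q$ be the fraction of the $640$ values of $D(3Rv_1)$ that are at most $4R\eta$.
\State {\bf Output:} $\tilde x$ if $\hat q\ge3/16$, and otherwise the last iterate $x_{\rm last}$ of {\tt NoiseGD}.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

\begin{lemma}\label{far}
Fix a noise sequence for which the average of $\xi_j^2$ over each stage is at most $\bar\sigma^2$.
\begin{enumerate}
\item[(a)] We have $\EE\|x_0-x^*\|^2\le\tau_0^2$. This needs the assumption only for Stages 1 and 2.
\item[(b)] If at least $1/8$ of the $2K$ gaps of Stage 3 are at most $2\eta$, then $\EE\|\tilde x-x^*\|^2\le\varepsilon^2/25$.
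\end{enumerate}
\end{lemma}

\begin{proof}
Put $B=\bar\sigma\sqrt N/t$, so that $|\xi_j|\le Bt$ in each stage where the assumption holds. Since $t\ge R$, all points of Stage 1 are within $3t$ of $x^*$. Hence $|\hat A_{ij}-A_{ij}|\le12B$ and $\|\hat A-A\|\le12dB$. The distances $\|\pm tv_i-x^*\|$ differ from $t$ by at most $R$. So a probe on a pair with gap $\zeta$ is within $RB$ of $b_i+Z$, where $Z=\pm\zeta/2$ has an independent uniform sign.

For any vector $b'$ and $x=\Solve(b')$, minimality gives $\|\hat A(x-x^*)\|\le2\|\hat Ax^*-b'\|$. Therefore
\[
\mu\|x-x^*\|\le\|A(x-x^*)\|\le4R\|\hat A-A\|+2\|b'-b\| .
\]
Means and medians change by at most $RB$ when each argument changes by at most $RB$. Since $48dRB+2\sqrt d\,RB\le\eta$, we obtain
\begin{equation}\label{ideal}
\mu\|x_0-x^*\|\le\eta+2\|\hat Z\|,\qquad \mu\|\tilde x-x^*\|\le\eta+2\|\tilde Z\| ,
\end{equation}
where $\hat Z$ and $\tilde Z$ are computed from the variables $Z$ in the same way as $\hat b$ and $\tilde b$ are computed from the probes. Also, since $(\xi-\xi')^2\le2\xi^2+2\xi'^2$, the average of $\zeta^2/4$ over the pairs of a stage is at most $\bar\sigma^2$.

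(a) The signs are independent, so $\EE\|\hat Z\|^2$ equals the average of $\zeta^2/4$ over the $d^2$ pairs of Stage 2. By \eqref{ideal}, $\mu(\EE\|x_0-x^*\|^2)^{1/2}\le\eta+2\bar\sigma\le3\bar\sigma$.

(b) Let $Z_1,\dots,Z_n$ be the variables of one group and $Z_*$ their median. Each $Z_j$ is symmetric and comes from a uniformly random pair of Stage 3, so $\EE Z_1^2\le\bar\sigma^2$. For $u\ge\eta$ the hypothesis gives $a:=\PP(Z_1>u)\le7/16$.

Let $X$ be the number of $j$ with $Z_j>u$. Given the assigned rounds, the $Z_j$ are independent, and the rounds are sampled without replacement. Maclaurin's inequality says that the expected product of $n$ nonnegative numbers sampled without replacement is at most the $n$th power of the population mean. Thus $\EE\nu^X\le(1-a+a\nu)^n$ for $\nu>0$. If $a>0$, take $\nu=(1-a)/a$ to get
\[
\PP(Z_*>u)\le\PP(X\ge n/2)\le(4a(1-a))^{n/2}\le4a\left(\frac{63}{64}\right)^{n/2-1}\le4a\left(\frac{\eta}{8\bar\sigma}\right)^2 .
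\]
The resulting bound is trivially true if $a=0$. By symmetry and integration of the tails,
\[
\EE Z_*^2\le\eta^2+4\left(\frac{\eta}{8\bar\sigma}\right)^2\EE Z_1^2\le2\eta^2 .
\]
Given the pairs used by all tasks, the medians are independent and symmetric. So they are centered and uncorrelated, and $\EE\|\tilde Z\|^2=\EE Z_*^2$. By \eqref{ideal}, $\mu(\EE\|\tilde x-x^*\|^2)^{1/2}\le4\eta=\mu\varepsilon/5$. \qed
\end{proof}

\begin{theorem}\label{th2}
Let $\Lambda\ge1$. For every $A\succeq\mu I$, every $x^*$ with $\|x^*\|\le R$, and every noise \eqref{noise}, {\tt Safe NoiseGD} makes $N\le Cd^2\Lambda^3$ calls and returns an $\varepsilon$-solution with probability at least $2/3$.
\end{theorem}

\begin{proof}
The bound on $N$ follows from $1/\theta=\Lambda+\ln1600$. By Markov's inequality, the assumption of Lemma \ref{far} fails with probability at most $0.03$. Fix a noise sequence for which it holds.

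Let $\zeta$ be a uniformly random gap of Stage 3, and put $q=\PP(\zeta\|3Rv_1-x^*\|\le4R\eta)$. The distance in this formula lies in $[2R,4R]$, so
\[
\PP(\zeta\le\eta)\le q\le\PP(\zeta\le2\eta).
\]

If $q\ge1/8$, Lemma \ref{far}(b) shows that $\tilde x$ fails to be an $\varepsilon$-solution with probability at most $0.04$.

Suppose that $q\le1/4$. Since $\EE\zeta^2\le4\bar\sigma^2$, we have $\PP(\zeta>8\bar\sigma)\le1/16$. So at most $5/16$ of the gaps lie outside $(\eta,8\bar\sigma]$, and at least $3K/8$ rounds have both gaps inside. In such a round $\theta|\ln(\zeta/\zeta')|\le1$, whence $\lambda\ge\cosh^{-2}(1/2)>3/4$. The number of tasks is $d^2n+640\le900d^2/\theta\le K/8$. Thus, for every assignment of the tasks, {\tt NoiseGD} makes at least $7K/8$ iterations, and the average of $\lambda_k$ over them is at least $\frac14\cdot\frac34>p$. By Lemma \ref{far}(a), $\EE W_0\le2\tau_0$. Theorem \ref{th1}, applied conditionally on $x_0$ and the assignment, gives
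\[
\EE\|x_{\rm last}-x^*\|\le\frac{30\sigma}{\mu}\exp(-\Lambda-6)\le\frac{\varepsilon}{10}.
\]
So in this case $x_{\rm last}$ fails with probability at most $0.1$.

Finally, $\hat q$ is an average of $640$ indicators with mean $q$ and nonpositive covariances. By Chebyshev's inequality, $\PP(|\hat q-q|\ge1/16)\le0.1$. Outside this event, $\tilde x$ is returned only if $q\ge1/8$, and $x_{\rm last}$ only if $q\le1/4$. The total probability of failure is at most $0.03+0.04+0.1+0.1<1/3$. \qed
\end{proof}

\section{``Bad'' noise}\label{bad}

Theorem \ref{th2} loses a factor $\Lambda^2$ compared with a linear rate. The following noise shows why. Fix a smooth function $\omega\ge0$ on $\R$, supported in $[0,1]$, with $\int\omega^2=1$. Let $V$ have density $\omega^2$, and let
\begin{equation}\label{hard}
\xi=\pm\,\sigma\exp(-HV),\qquad H=\Lambda/2,
\end{equation}
with an independent uniform sign. Informally, since $|\xi|\ge\sigma\exp(-H)$, the values of the objective locate $x^*$ only to about $\exp(-H)\sigma/\mu$. Further progress must come from the size of the noise. But $\ln|\xi|$ is spread over an interval of length $H$, so about $H^2$ calls are needed to notice that a distance has doubled.

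\subsection{Theoretical analysis}

We prove a bound for a general i.i.d.\ noise with density $\phi^2$, where $\phi\ge0$ is an even Schwartz function. Put
\[
S=\int_\R\big(\tfrac12\phi(s)+s\phi'(s)\big)^2ds,\qquad U=\int_\R\phi'(s)^2ds .
\]
Then $4S$ and $4U$ are the Fisher informations of the noise for scale and for location. Let $\alpha=2$ if $d\ge3$, and $\alpha=1/2$ if $d\le2$.

\begin{theorem}\label{th3}
Let $A=\mu I$. There is a distribution of $x^*$ on the ball $\|x^*\|\le\sigma/\mu$ such that the output $\hat x$ of every method with at most $N$ calls satisfies
\[
\PP(\|\hat x-x^*\|\le\varepsilon)\le C\left(1+\frac N{d^2}(\sigma^2U)^{\alpha/2}\right)\exp\left(\frac{CSN}{d^2}-\alpha\Lambda\right).
\]
This holds even if the method knows $A$ and $\phi$.
\end{theorem}

The proof is given in Appendix \ref{app}.

\begin{corollary}\label{main}
Let $d\ge1$, $R\ge\sigma/\mu$ and $\Lambda\ge C$. The least number of calls that guarantees an $\varepsilon$-solution with probability $2/3$ is, up to absolute constant factors,
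\begin{enumerate}
\item[(a)] $d^2\Lambda^3$ for the class of noises \eqref{noise}, and for every subclass that contains the i.i.d.\ noise \eqref{hard};
\item[(b)] $d^2\Lambda$ for i.i.d.\ noise with law $\mathcal N(0,\sigma^2)$.
\end{enumerate}
In particular, for the class \eqref{noise} the best guaranteed accuracy after $N\ge Cd^2$ calls is $\frac\sigma\mu\exp\big(-\Theta((N/d^2)^{1/3})\big)$.
\end{corollary}

\begin{proof}
(a) The upper bound is Theorem \ref{th2}. The noise \eqref{hard} is symmetric and bounded by $\sigma$. For it,
\[
\phi(s)=\frac{\omega\big(H^{-1}\ln(\sigma/|s|)\big)}{\sqrt{2H|s|}},\qquad
\tfrac12\phi(s)+s\phi'(s)=-\frac{\omega'\big(H^{-1}\ln(\sigma/|s|)\big)}{H\sqrt{2H|s|}} .
\]
Hence $S=H^{-2}\int\omega'^2\le C/\Lambda^2$. The function $\phi$ is smooth and vanishes unless $\sigma\exp(-H)\le|s|\le\sigma$. Therefore
\[
\sigma^2U\le\exp(2H)\int s^2\phi'(s)^2ds\le\exp(2H)\left(2S+\tfrac12\right)\le C\exp(\Lambda).
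\]
By Theorem \ref{th3} and $\alpha\ge1/2$, the probability of success is at most
\[
C\left(1+\frac N{d^2}\right)\exp\left(\frac{CN}{d^2\Lambda^2}-\frac\Lambda4\right).
\]
If $N\le cd^2\Lambda^3$ with $c$ small, this is at most $C(1+\Lambda^3)\exp(-\Lambda/8)$, which is less than $2/3$ for large $\Lambda$. The bound holds on average over $x^*$, so it holds for some $x^*$.

(b) Here $S=1/2$ and $\sigma^2U=1/4$. If $N\le cd^2\Lambda$, Theorem \ref{th3} bounds the probability of success by $C(1+\Lambda)\exp(-\Lambda/4)<2/3$. For the upper bound, run Stages 1 and 2 of Algorithm \ref{alg2}. With probability at least $0.98$ their noise satisfies the assumption of Lemma \ref{far}(a), and then $\EE W_0\le60\sigma/\mu$. Continue with {\tt NoiseGD} for $\theta=1$ and $p=0.7$. By Corollary \ref{linear}, $Cd^2\Lambda$ iterations reduce the expected error to $\varepsilon/10$, and Markov's inequality finishes the proof. \qed
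\end{proof}

\textbf{Remark 3.} It is essential that $\xi$ does not depend on the query point. Suppose that only its mean and variance at each point were restricted. Take the two problems of Remark 2 with $a=1/(10N)$ and $\Delta=\sigma\sqrt a$. Replace the deterministic error by a noise that equals $\delta_\pm(x)$ with probability $1-a$ and $-\delta_\pm(x)(1-a)/a$ otherwise. It has mean zero and variance at most $\sigma^2$. With probability at least $0.9$, all $N$ answers are values of the same function $\frac\mu2r_+r_-$. So on one of the two problems the error is below $\sigma/(\mu\sqrt{10N})$ with probability at most $0.6$. An analysis that uses only these two moments therefore cannot improve the power of $N$ obtained in \cite{BBG}.

\section{Conclusion}

For the oracle \eqref{oracle}, linear convergence to $x^*$ is possible for each non-constant i.i.d.\ noise, but not uniformly over the noise. The optimal uniform complexity is $\Theta(d^2\ln^3\frac{\sigma}{\mu\varepsilon})$. It is the same for bounded i.i.d.\ noise and for arbitrary sequences \eqref{noise}.

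We have not optimized the absolute constants, which are large, and we have not tested the methods numerically. Theorem \ref{th1} holds for any objective, because the objective cancels in $D$. Theorem \ref{th2} uses the quadratic form and queries far from the solution, which the unconstrained problem of \cite{BBG} allows. We leave open the uniform complexity for general strongly convex objectives and for queries restricted to a bounded set.

\appendix

\section{Proof for Section \ref{bad}}\label{app}

For $u\in L^2(\R^d)$ define the energy
\[
\En(u)=\int\|\nabla u(y)\|^2dy\quad(d\ge3),\qquad
\En(u)=\iint\frac{(u(y)-u(y'))^2}{\|y-y'\|^{d+1/2}}\,dy\,dy'\quad(d\le2).
\]
It is finite on the Sobolev spaces $H^1$ and $H^{1/4}$, respectively. For every $u\in L^2$ of finite energy and every $x\in\R^d$,
\begin{equation}\label{hardy}
\int\frac{u(y)^2}{\|y-x\|^\alpha}\,dy\le\frac C{d^2}\,\En(u).
\end{equation}
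For $d\ge3$ this is the classical Hardy inequality, whose constant is $4/(d-2)^2\le36/d^2$. For $d\le2$ it is the fractional Hardy inequality of order $1/4<d/2$, see \cite[Theorem 1.1]{FS}.

At distance $r>0$ from $x^*$ the oracle returns $w=\mu r^2/2+r\xi$. The density of this answer is $\phi_r^2$, where
\[
\phi_r(w)=r^{-1/2}\phi(s),\qquad s=\frac wr-\frac{\mu r}2 .
\]
Differentiation at fixed $w$ gives
\[
\partial_r\phi_r(w)=-r^{-1/2}\left(\frac{\frac12\phi(s)+s\phi'(s)}{r}+\mu\phi'(s)\right).
\]
The first term in the brackets is even in $s$ and the second is odd. Also $\|\phi_r\|_{L^2}=1$ for all $r$. Hence
\begin{equation}\label{fisher}
\int(\partial_r\phi_r)^2dw=\frac S{r^2}+\mu^2U,\qquad\int\phi_r\,\partial_r\phi_r\,dw=0 .
\end{equation}

The next lemma bounds the effect of one call.

\begin{lemma}\label{step}
Let $u\in L^2(\R^d)$ have finite energy, let $x\in\R^d$, and put $u_w(y)=u(y)\phi_{\|y-x\|}(w)$. Then
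\[
\int\En(u_w)\,dw\le\left(1+\frac{CS}{d^2}\right)\En(u)+C(\mu^2U)^{\alpha/2}\int u^2 .
\]
\end{lemma}

\begin{proof}
Write $r=\|y-x\|$ and $r'=\|y'-x\|$.

Let $d\ge3$. On $\R^d\setminus\{x\}$ we have $\nabla u_w=\phi_r\nabla u+u\,\partial_r\phi_r\,\nabla r$, and $\|\nabla r\|=1$. By \eqref{fisher},
\[
\iint\|\nabla u_w\|^2dy\,dw=\En(u)+\int u(y)^2\left(\frac S{r^2}+\mu^2U\right)dy .
\]
By \eqref{hardy}, the right side has the required bound. In particular, for almost every $w$ the function $u_w$ lies in $H^1(\R^d\setminus\{x\})$. This space equals $H^1(\R^d)$, because a point is removable for $d\ge2$.

Let $d\le2$. Since $\phi_r$ and $\phi_{r'}$ are unit vectors in $L^2(\R)$,
\begin{equation}\label{split}
\int(u_w(y)-u_w(y'))^2dw=(u(y)-u(y'))^2+u(y)u(y')\|\phi_r-\phi_{r'}\|_{L^2}^2 .
\end{equation}
By \eqref{fisher}, $\|\phi_r-\phi_{r'}\|_{L^2}\le\sqrt S\,|\ln(r'/r)|+\mu\sqrt U\,|r-r'|$. This norm is also at most $\sqrt2$, because $\phi\ge0$. Hence
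\[
\|\phi_r-\phi_{r'}\|_{L^2}^2\le2S\ln^2(r'/r)+2\min\{1,\mu^2U\|y-y'\|^2\}.
\]
Scaling and rotation give
\[
\int\frac{\ln^2(r'/r)}{\|y-y'\|^{d+1/2}}\,dy'\le\frac C{r^{1/2}},\qquad
\int\frac{\min\{1,\mu^2U\|y-y'\|^2\}}{\|y-y'\|^{d+1/2}}\,dy'\le C(\mu^2U)^{1/4}.
\]
Both integrals converge: the numerators are $\mathcal O(\|y-y'\|^2)$ near $y$, and they grow at most like a squared logarithm near $x$ and at infinity. Now integrate \eqref{split} against $\|y-y'\|^{-d-1/2}$. Use $u(y)u(y')\le\frac12(u(y)^2+u(y')^2)$ and the symmetry in $y,y'$ to get
\[
\int\En(u_w)\,dw\le\En(u)+C\int u(y)^2\left(\frac S{r^{1/2}}+(\mu^2U)^{1/4}\right)dy .
\]
It remains to apply \eqref{hardy}. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th3}]
Let $x^*$ have density $u_0^2$, where $u_0(y)$ is proportional to $\max\{0,1-\mu\|y\|/\sigma\}$. For $d\ge3$, integration in polar coordinates gives $\En(u_0)=\frac12(d+1)(d+2)(\mu/\sigma)^2$. For $d\le2$ the energy is finite, because $u_0$ is Lipschitz with compact support, and it scales as $(\mu/\sigma)^{1/2}$. In both cases
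\[
J_0:=\En(u_0)\le Cd^2(\mu/\sigma)^\alpha .
\]

By conditioning on its random choices, we may assume that the method is deterministic. We may also assume that it makes exactly $N$ calls. Its $j$th query $x_j$ is then a function of the earlier answers. For a list of answers $h=(w_1,\dots,w_k)$ put
\[
u_h(y)=u_0(y)\prod_{j=1}^k\phi_{\|y-x_j\|}(w_j),\qquad J_k=\int_{\R^k}\En(u_h)\,dh .
\]
Then $u_h(y)^2$ is the joint density of $x^*$ and the first $k$ answers. This follows by induction: if the joint density exists after $k$ calls, then $x_{k+1}\ne x^*$ almost surely, so the next answer has conditional density $\phi^2_{\|x^*-x_{k+1}\|}$.

Apply Lemma \ref{step} to $u_h$ and $x_{k+1}$, and integrate over $h$. Since $\iint u_h^2\,dy\,dh=1$,
\[
J_{k+1}\le\left(1+\frac{CS}{d^2}\right)J_k+C(\mu^2U)^{\alpha/2}.
\]
Consequently,
\[
J_N\le Cd^2\left(\frac\mu\sigma\right)^\alpha\left(1+\frac N{d^2}(\sigma^2U)^{\alpha/2}\right)\exp\left(\frac{CSN}{d^2}\right).
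\]
The output $\hat x$ is a function of the full list of answers $h$. Markov's inequality and one more application of \eqref{hardy} give
\[
\PP(\|\hat x-x^*\|\le\varepsilon)\le\varepsilon^\alpha\iint\frac{u_h(y)^2}{\|y-\hat x(h)\|^\alpha}\,dy\,dh\le\frac{C\varepsilon^\alpha}{d^2}\,J_N .
\]
Since $(\mu\varepsilon/\sigma)^\alpha=\exp(-\alpha\Lambda)$, the theorem follows. \qed
\end{proof}

\end{document}
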